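# Memory–Sample Tradeoffs for Additive Optimizers, and a Stateless Alternative to Sign Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-efficient optimizers compress their state but often pass the full current gradient to the weights. We determine, up to logarithms, what this design can achieve on stochastic linear objectives over the max-norm and spectral-norm balls of $n\times n$ matrices. The model allows arbitrary nonlinear updates, provided that they do not read the weights and that the output has bounded root-mean-square size. With $S$ bits of state, from polylogarithmic size up to about $n^2$, the worst-case number of samples exceeds that of full momentum by a factor $n^2/S$ in the max norm and $n^2/(n+S)$ in the spectral norm. A rank-$r$ state therefore costs a factor $n/r$. The matching optimizer is not computationally efficient. We then show that, in the max norm, clipping the weights removes this cost. Stochastic gradient descent clipped to the cells of a random grid stores no gradient statistics. On smooth nonconvex objectives with bounded partial derivatives and coordinatewise variance bounds, it attains the rate of sign momentum up to logarithms.

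## 1. INTRODUCTION

Optimizer state takes a large share of the memory used to train a neural network. Signum and Lion (Bernstein et al., 2018; X. Chen et al., 2023) keep a momentum buffer as large as the weights and move along its entrywise sign. Muon (Jordan et al., 2024) moves along its matrix sign. In the geometry that suits each method, the buffer gives convergence guarantees with no explicit dependence on the dimension.

Nguyen et al. (2024) use Hamiltonian dynamics to design optimizers with a much smaller state. Their methods *sign*FSGD, LionFactor and H-Fac store only row and column statistics, which they combine with the full current gradient. They leave open whether rank-$k$ states, better subspaces, or a better factorization of Lion's momentum can close the gap to full-state methods.

Their Hamiltonian analysis concerns exact gradients in continuous time, so it does not measure this gap. Standard memory lower bounds do not measure it either. A whole gradient can reach the weights at every step, so the weights receive far more information than the state holds.

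In this work, we find the size of the gap in the worst case and identify the design restriction responsible for it. Our contributions are as follows.

- We prove a lower bound for *additive* optimizers, whose updates are arbitrary functions of the current gradient and an $S$-bit state. It holds on linear objectives with i.i.d. gradients, in the geometries of both Lion and Muon, for outputs of bounded root-mean-square (RMS) size. For long enough runs it holds at every batch size.
- We construct an additive optimizer that matches this bound up to logarithms on the same linear problems, once $S$ is at least polylogarithmic. It is not computationally efficient, and its output is bounded only in RMS.
- In Lion's geometry, we show that SGD with weight clipping needs no gradient statistics. It attains the full-momentum rate up to logarithms on linear objectives, and on smooth nonconvex objectives with bounded partial derivatives and coordinatewise variance bounds.

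**Organization.** Section 2 discusses related works, and Section 3 defines the model. Section 4 presents the results, and Section 5 lists open problems. The proofs of the three theorems are in the Supplementary Materials. We report no experiments.

**Notations.** The weights form an $n\times n$ matrix with $n\ge2$, and $d=n^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. A single index $i$ runs over the $d$ entries. Entropy $H$ and mutual information $I$ are in nats. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. RELATED WORKS

Adafactor (Shazeer and Stern, 2018) and SM3 (Anil et al., 2019) compress the second moment, and H-Fac also compresses the first. GaLore (Zhao et al., 2024) keeps its moments in a low-rank subspace, while SWAN (Ma et al., 2024) transforms each gradient without state.

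Levy and Duchi (2019) identify geometries in which Euclidean gradient methods are suboptimal. Tao et al. (2026a,b) separate signSGD and Muon from SGD. These results concern particular update rules. Hu et al. (2026) bound how well a decoder that sees a small state and a fresh gradient can reproduce one dense adaptive update. Their bound is local and concerns a single step.

Marsden et al. (2022) and Menart et al. (2026) prove memory–query tradeoffs in which the iterate counts toward the memory. Barnes et al. (2020) and Acharya et al. (2021) obtain slowdowns of order $d/S$ when each sample must be compressed to $S$ bits. These are the closest rates to ours. They do not apply here, because our optimizers can write an uncompressed gradient into the weights.

Our lower bound borrows the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and the message score bound of Barnes et al. (2020). It also conditions on a Gaussian observation, as El Alaoui and Montanari (2022) do. The hard noise is related to the two-envelope paradox (Broome, 1995) and to distributions with several centers (Puccetti et al., 2019). Our upper bound uses linear sketching (Charikar et al., 2002; Clarkson and Woodruff, 2009). The clipping method draws on the adaptivity of exponentially decaying steps (Li et al., 2021) and on the view of clipped latent weights as inertia (Helwegen et al., 2019).

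## 3. BACKGROUND

### 3.1 Additive Optimizers

An *additive optimizer with $S$ bits of state* starts from $W_0=0$ and a fixed state $s_0$. On receiving the gradient $G_t$, it computes

$$
s_t=\gamma_t(\omega,s_{t-1},G_t)\in\{0,1\}^S,\qquad W_t=\lambda_tW_{t-1}+\varphi_t(\omega,s_{t-1},G_t).\tag{1}
$$

After $T$ steps it outputs $\widehat W=a(\omega,s_T)\,W_T$, where $a$ is a scalar. The numbers $\lambda_t$ are a prescribed weight decay schedule. The read-only random seed $\omega$ and the computation within a step are free.

The maps are arbitrary measurable functions. For integrability we assume that $|a|$ and $\|\varphi_t\|_F/(1+\|G_t\|_F)$ have some finite bound, whose value plays no role.

This is the general form used by Nguyen et al. (2024), with the direct gradient path written out. With finite-precision states, it includes their three factorized methods, GaLore and SWAN. It excludes projections and other rules that read $W$. Some such restriction is necessary, since a rule that reads exact weights can store any state in their low-order digits.

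### 3.2 Sign and Spectral Momentum

We treat two geometries together, using the following notation.

| | Entrywise (Lion) | Spectral (Muon) |
|---|---|---|
| $\lVert W\rVert$ | largest absolute entry | operator norm |
| $\lVert W\rVert_*$ | sum of absolute entries | nuclear norm |
| $\operatorname{sgn}W$ | entrywise sign | $UV^\top$ from the compact SVD |
| $\operatorname{rank}W$ | number of nonzero entries | matrix rank |
| gradient scale $\sigma(G)$ | $\sum_i(\mathbb EG_i^2)^{1/2}$ | $\operatorname{tr}(\mathbb EGG^\top)^{1/2}$ |
| $(p,q)$ | $(1,n^2)$ | $(n,n)$ |

In both cases $pq=d$, $\|W\|_F\le\sqrt q\,\|W\|$ and $\|W\|_*\le\sqrt q\,\|W\|_F$.

With weight decay, Lion and Muon minimize the loss over a ball of $\|\cdot\|$ (L. Chen et al., 2023; Sfyraki and Wang, 2025). We study the simplest problem of this kind. An *instance* is a law of $G$ with $\sigma(G)\le\sigma$. The gradients are i.i.d. copies of $G$, and the objective is $\langle\mu,W\rangle$ with $\mu=\mathbb EG$. The error against the best point of the unit ball is

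$$
\mathrm{err}=\mathbb E\langle\mu,\widehat W\rangle+\|\mu\|_*.
$$

An optimizer, which may depend on $\sigma$ and $T$, is *$B$-bounded* if $\mathbb E\|\widehat W\|_F^2\le B^2q$ on every instance. An optimizer whose output lies in the unit ball is $1$-bounded.

**The full-momentum rate.** Let $M_t$ be the average of $G_1,\dots,G_t$. Concavity of the square root, or of its matrix trace, gives

$$
\mathbb E\|M_t-\mu\|_*\le\sigma(M_t-\mu)\le\sigma/\sqrt t.\tag{2}
$$

Also $\langle\mu,\operatorname{sgn}M_t\rangle\ge\|\mu\|_*-2\|M_t-\mu\|_*$. Hence the iteration $W_t=(1-1/t)W_{t-1}-\operatorname{sgn}(M_t)/t$ stays in the unit ball and has $\mathrm{err}\le4\sigma/\sqrt T$.

## 4. THE PRICE OF OPTIMIZER STATE

Throughout, $0\le S\le d-p$, and we define the *compression ratio*

$$
N=\frac{d}{S+p}.
$$

We first show that an additive optimizer needs about $N$ times more samples than full momentum, and then that this many suffice. Finally, we remove the factor in the entrywise geometry.

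### 4.1 A lower bound for additive optimizers

**Theorem 1.** *Fix either geometry, and let $B\ge1$ and $T\ge1$. For every $B$-bounded additive optimizer with $S$ bits of state, there is an instance on which*

$$
\mathrm{err}\ge\frac{c\,\sigma}{\log(2N)}\,\min\Big\{1,\ \frac1B\sqrt{\frac NT}\Big\}.
$$

*If $T\ge N^2$, then for every $b\ge1$ the instance can be chosen so that $G$ is the average of $b$ i.i.d. per-example gradients.*

The proof is in Appendix A. Its starting point is a scalar $\xi$ that equals $1$, $-U$ or $2U$ with probabilities $\frac14,\frac12,\frac14$. For every fixed noise level $U$, its mean is $\frac14$. Yet if $U=2^j$ with probability $2^{-j-1}$ for $j\ge0$, then $\xi$ is symmetric about zero.

Give each entry its own hidden level, fixed over time. A single gradient then says almost nothing about the mean. The signal becomes usable when the optimizer remembers the levels, which a small state cannot do. It also becomes usable under linear accumulation, but then the largest noise dominates the weights. The spectral instance replaces the levels by hidden subspaces.

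### 4.2 Attaining the bound by sketching

The matching optimizer lets the weights accumulate the gradients. Its state is used to locate and remove the few directions in which the sum is too large.

> **Algorithm 1: Sketch and subtract** (parameters in Appendix B)
>
> 1. Add each truncated and rounded gradient to the weights, so that they finally hold the average $X$.
> 2. Keep random linear measurements of $X$ in the state.
> 3. At the last step, compute an estimate of $X$ from the state and soft-threshold it to obtain $A$.
> 4. Subtract $A$ from the weights and rescale.

**Theorem 2.** *Fix either geometry, and suppose $S\ge C\log^2(2nT)$. Algorithm 1 is a $7$-bounded additive optimizer with $S$ bits of state, and on every instance*

$$
\mathrm{err}\le C\sigma\log(2nT)\sqrt{N/T}.
$$

Algorithm 1 searches an exponentially large set, and its output need not lie in the unit ball. Its role is to show that Theorem 1 is tight. For $\varepsilon\le c\sigma/\log(2N)$, the two theorems put the number of samples needed for error $\varepsilon$ at $N\sigma^2/\varepsilon^2$, up to logarithms.

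*Table 1: Worst-case sample complexity of $7$-bounded additive optimizers, in units of $\sigma^2/\varepsilon^2$. Logarithms and the number of bits per stored number are omitted.*

| State | Entrywise | Spectral |
|---|---|---|
| polylogarithmic | $n^2$ | $n$ |
| row and column statistics | $n$ | $n$ |
| rank $r$ | $n/r$ | $n/r$ |
| full momentum | $1$ | $1$ |

Three remarks help to interpret the table.

1) The cost depends only on the size of the state. No choice of subspaces, correction terms or nonlinear maps improves it by more than logarithms. This answers the questions of Nguyen et al. in the worst case.

2) In the spectral geometry, a state of $O(n)$ numbers is essentially no better than a polylogarithmic one. The latter rate is attained by SGD with a final normalization.

3) The hard noise is skewed and has very unequal scales. The theorem is a worst-case statement with unoptimized constants, and it does not predict the gap on a particular network.

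### 4.3 Removing the state by weight clipping

We now work in the entrywise geometry and allow one operation that reads the weights, namely clipping to an interval. Let the domain $\mathcal X$ be either $\mathbb R^{n\times n}$ or the unit ball. We measure stationarity by $\mathcal G(W)=\|\nabla f(W)\|_*$ in the first case. In the second we use the Frank–Wolfe gap $\mathcal G(W)=\|\nabla f(W)\|_*+\langle\nabla f(W),W\rangle$.

> **Algorithm 2: Grid-clipped SGD**
>
> **Inputs:** cell width $h$, initial step $\eta_1$, integers $m\ge2$ and $\ell\ge1$.
>
> In each epoch, draw one scalar $u$ uniformly from $[0,2h)$. The *cells* are the intervals $[u+2hj,\,u+2hj+h]$, $j\in\mathbb Z$. Then, for $t=1,\dots,m\ell$:
>
> 1. Obtain a stochastic gradient $G$ at $W$, and set $\eta_t=\eta_1(1-1/m)^{t-1}$.
> 2. If $W_i$ lies in a cell, replace it by $W_i-\eta_tG_i$, clipped to the part of that cell allowed by $\mathcal X$.
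> 3. Leave the other entries unchanged.

The cells are disjoint, so each weight determines its own cell. Only $u$ and the step counter are stored.

**Theorem 3.** *Consider the entrywise geometry.*

*(a) SGD projected onto the unit ball, with a prescribed exponentially decaying step size, has $\mathrm{err}\le C\sigma\sqrt{\log(dT)/T}$ on every instance.*

*(b) Suppose that $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|$ and $|\partial_if|\le\Lambda$ on $\mathcal X$, and that $f(W_0)-\inf_{\mathcal X}f\le\Delta$. Suppose that, given the past, each gradient is unbiased and its $i$th entry has variance at most $\sigma_i^2$. The numbers $\sigma_i$ are fixed but unknown, with $\sum_i\sigma_i\le\sigma$. Let $0<\varepsilon\le\min\{L,\Lambda,\sqrt{L\Delta}\}$. With the parameters of Appendix C, Algorithm 2 stopped at a random epoch achieves $\mathbb E\,\mathcal G(W)\le\varepsilon$ using at most*

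$$
C\log^2\!\Big(\frac{d\Lambda}{\varepsilon}\Big)\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)
$$

*stochastic gradients, one per step.*

Apart from the logarithms, this is the usual rate of sign descent with a full gradient accumulator. Part (a) concerns the same instances as Theorem 1. On them, clipping saves a stateless optimizer a factor $d$ in samples, up to logarithms.

The decaying schedule passes through the right step size for each entry. Clipping limits the damage done before that time, and later steps are too small to undo the progress. Each weight therefore averages its own gradients over about $m$ steps.

## 5. CONCLUSION

On the linear problems studied here, an additive optimizer with RMS-bounded output pays for state compression with a proportional number of samples. In the entrywise geometry, weight clipping removes this cost. This suggests that the way an optimizer uses its weights deserves as much attention as the way it factorizes its moments.

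Three questions remain open. We do not know whether the tradeoff holds for unconstrained curved objectives without a bound on the output, where gradients carry information about the weights. We have no clipping analogue of Theorem 3(b) for Muon. An efficient version of Algorithm 1 would also be useful.

# Supplementary Materials

## A. LOWER BOUND ANALYSES

### A.1 Hard families

Put $k=S+p=d/N$. A *hard family* has a signal matrix $\Theta$ and an independent noise parameter $U$. A sample is generated in three stages:

1. Draw a pair $(x,y)$ from a law that depends only on $U$.
2. Draw a response $v$ from a law that depends only on $(\Theta,y)$.
3. Form a raw gradient $g$ as a function of $(x,v)$.

Repeated samples are i.i.d. given $(\Theta,U)$. For a single sample, write $\mathcal C=(\Theta,x)$. Note that $\mathcal C$ does not include $U$.

**Lemma 1.** *For each geometry and each $\delta\in(0,\frac12]$, there are a hard family, an integer $J\le C\log(2N)$, a number $\nu^2=C\delta^2/p$, and a matrix-valued score $\zeta=\zeta(\Theta,y,v)$ with the following properties.*

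*(P1) We have $\mathbb E\|\Theta\|_*\ge q/2$ and $\mathbb E[g\mid\Theta,U]=\delta\Theta/4$. The scale $\sigma_U$ of the law of $g$ given $(\Theta,U)$ depends only on $U$, and $\mathbb E\sigma_U\le2q(J+1)$.*

*(P2) We have $\mathbb E[\zeta\mid\Theta,y]=0$ and $\mathbb E\|\zeta\|_F^2\le\nu^2d$. For fixed $y_1,\dots,y_l$ and any matrix function $F(v_1,\dots,v_l)$ of at most linear growth,*

$$\mathbb E\langle\Theta,F\rangle=\sum_{j=1}^l\mathbb E\langle\zeta(\Theta,y_j,v_j),F\rangle.$$

*(P3) For every random variable $Z$ jointly distributed with one sample,*

$$I(Z;y\mid\mathcal C)+I(Z;v\mid\mathcal C)\le\tfrac32I(Z;y,v\mid\mathcal C),\tag{3}$$

$$\mathbb E\big\|\mathbb E[\zeta\mid\mathcal C,y,Z]\big\|_F^2\le\nu^2\big(k+I(Z;v\mid\mathcal C,y)\big),\tag{4}$$

$$\mathbb E\big\|\mathbb E[\zeta\mid\mathcal C,v,Z]\big\|_F^2\le\nu^2\big(k+I(Z;y\mid\mathcal C,v)\big).\tag{5}$$

We first derive Theorem 1 from this lemma, and construct the families afterwards.

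### A.2 One update

The next lemma controls the direct gradient path. Its bound depends on the distance of the update from a center that may depend on the hidden variable $y$. This allows large updates that cancel across steps.

**Lemma 2.** *Let $M$ be a finite-valued random variable, jointly distributed with one sample, with $H(M)\le3k$. Let $\psi=\psi(\mathcal C,v,M)$ and $m=m(\mathcal C,y,M)$ be square-integrable matrices. Then*

$$|\mathbb E\langle\zeta,\psi-m\rangle|\le15\,\nu\sqrt k\,\big(\mathbb E\|\psi-m\|_F^2\big)^{1/2}.$$

*Proof.* Let $D^2=\mathbb E\|\psi-m\|_F^2$, and assume $D>0$. Put $\tau=D^2/(6k)$ and $Y=\psi+\sqrt\tau\,\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. Let $Z=(M,Y)$.

Given $(\mathcal C,v,M)$, the matrix $Y$ is independent of $y$. Hence

$$I(Z;y\mid\mathcal C,v)\le H(M)\le3k.$$

Comparing the law of $Y$ with the Gaussian law of mean $m$ and entrywise variance $\tau$ gives

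$$I(Z;v\mid\mathcal C,y)\le H(M)+\frac{D^2}{2\tau}\le6k.$$

Let $I_0=I(Z;y,v\mid\mathcal C)$, which is finite because $\psi$ is square-integrable. By the chain rule, the two quantities just bounded sum to $2I_0-I(Z;y\mid\mathcal C)-I(Z;v\mid\mathcal C)$. By (3), this is at least $I_0/2$. Thus $I(\psi;Y\mid\mathcal C,M)\le I_0\le18k$.

For a square-integrable vector $X$, the I-MMSE identity (Guo et al., 2005) states that

$$I(X;\sqrt s\,X+\Gamma)=\frac12\int_0^s\mathrm{mmse}(u)\,du,\qquad \mathrm{mmse}(u)=\mathbb E\big\|X-\mathbb E[X\mid\sqrt u\,X+\Gamma]\big\|^2.$$

The integrand is nonincreasing. Apply the identity given $(\mathcal C,M)$, with $s=1/\tau$. The estimate $\hat\psi=\mathbb E[\psi\mid\mathcal C,Z]$ then satisfies

$$\mathbb E\|\psi-\hat\psi\|_F^2\le2\tau\cdot18k=6D^2.$$

Consequently $\hat\psi-m$ has $L^2$ norm at most $(1+\sqrt6)D$.

The matrix $\psi-\hat\psi$ is a function of $(\mathcal C,v,Z)$, and $\hat\psi-m$ is a function of $(\mathcal C,y,Z)$. Cauchy–Schwarz, with (5) for the first and (4) for the second, gives

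$$|\mathbb E\langle\zeta,\psi-m\rangle|\le\nu\sqrt{4k}\,\sqrt6\,D+\nu\sqrt{7k}\,(1+\sqrt6)D\le15\nu\sqrt k\,D.\qquad\square$$

### A.3 Proof of Theorem 1

**The instances.** For the first claim take $b=\rho=1$. For the second take the given $b$ and $\rho=1/N$. A per-example gradient equals $\alpha bg/\rho$ with probability $\rho/b$, and is zero otherwise. Thus $G_t$ is $\alpha/\rho$ times the sum of $K_t\sim\mathrm{Bin}(b,\rho/b)$ raw gradients. In both cases,

$$\mathbb EK_t=\rho,\qquad\mathbb EK_t(K_t-1)\le\rho/N.\tag{6}$$

Given $(\Theta,U)$, the mean is $\mu=\alpha\delta\Theta/4$, and $\mathbb EGG^\top\preceq(2\alpha^2/\rho)\,\mathbb Egg^\top$. The same inequality holds for the second moment of each entry. Set

$$\alpha=\frac{\sigma\sqrt{\rho/2}}{4q(J+1)},\qquad\mathcal A=\{\sigma_U\le4q(J+1)\}.$$

On $\mathcal A$ we have $\sigma(G)\le\sigma$, so the law of $G$ is an instance. By (P1), the event $\mathcal A$ is independent of $\Theta$ and has probability at least $\frac12$.

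Let $V=\mathbf 1_{\mathcal A}\widehat W$, so that $\mathbb E\|V\|_F^2\le B^2q$. Unrolling (1) gives $V=\sum_t\psi_t$, where $\psi_t$ is a function of $\omega$, $G_t$ and

$$M_t=(\mathbf 1_{\mathcal A},s_{t-1},s_t,s_T).$$

This variable takes at most $2^{3S+1}$ values, so its entropy is at most $3k$ under any conditioning.

**Conditioning on the states.** Let $\mathcal H$ consist of $\omega,\Theta,U$, all counts $K_t$, and all pairs $(x,y)$. Let $\pi=(s_1,\dots,s_T)$. Given $\mathcal H$, the responses are independent. Fixing $\pi$ imposes one separate condition on each step, namely $\gamma_t(\omega,s_{t-1},G_t)=s_t$.

The responses of different steps therefore remain independent given $(\mathcal H,\pi)$. The conditional law at step $t$ depends only on $\omega,\Theta,s_{t-1},s_t$ and the pairs $(x,y)$ of that step.

Let $\zeta_t$ be the sum of the scores at step $t$. Define $\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal H,\pi]$ and $m_t=\mathbb E[\psi_t\mid\mathcal H,\pi]$. Apply (P2) given all components of $\mathcal H$ other than $\Theta$, and then use conditional independence:

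$$\mathbb E\langle\Theta,V\rangle=\sum_t\mathbb E\langle\zeta_t,V\rangle=\mathbb E\Big\langle\sum_t\bar\zeta_t,V\Big\rangle+\sum_t\mathbb E\langle\zeta_t,\psi_t-m_t\rangle.\tag{7}$$

Conditional independence also gives

$$\sum_t\mathbb E\|\psi_t-m_t\|_F^2\le\mathbb E\|V\|_F^2.\tag{8}$$

**Bounding one step.** Condition on $\omega$ and $K_t$. If $K_t=0$, then $\zeta_t=0$.

If $K_t=1$, inequality (4) with $Z=(s_{t-1},s_t)$ bounds the second moment of $\bar\zeta_t$ by $4\nu^2k$. In this case $\psi_t$ is a function of $(\mathcal C,v,M_t)$ and $m_t$ is a function of $(\mathcal C,y,M_t)$, so Lemma 2 applies.

If $K_t\ge2$, the scores are independent and centered given $\mathcal H$. By (P2), the second moment of $\zeta_t$ is at most $K_t\nu^2d\le K_t(K_t-1)\nu^2d$. We bound both terms by Cauchy–Schwarz in this case.

Now average, using (6) and $d/N=k$. With $\beta^2=226\rho\nu^2k$, we obtain

$$\mathbb E\|\bar\zeta_t\|_F^2\le\beta^2,\qquad|\mathbb E\langle\zeta_t,\psi_t-m_t\rangle|\le\beta\,\big(\mathbb E\|\psi_t-m_t\|_F^2\big)^{1/2}.$$

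**Summing over steps.** The $\bar\zeta_t$ are martingale differences for the filtration generated by $(\mathcal H,s_1,\dots,s_t)$. Hence $\mathbb E\|\sum_t\bar\zeta_t\|_F^2\le T\beta^2$. By (7), (8) and $k/p=q/N$,

$$|\mathbb E\langle\Theta,V\rangle|\le2\beta\sqrt T\,B\sqrt q\le C_1\delta Bq\sqrt{\rho T/N}$$

for an absolute constant $C_1\ge1$. Choose

$$\delta=\min\Big\{\frac12,\ \frac{1}{8C_1B}\sqrt{\frac{N}{\rho T}}\Big\}.$$

Averaging the error over $(\Theta,U)$ gives

$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{err}]=\frac{\alpha\delta}4\Big(\mathbb P(\mathcal A)\,\mathbb E\|\Theta\|_*+\mathbb E\langle\Theta,V\rangle\Big)\ge\frac{\alpha\delta q}{32}\ge\frac{c\,\sigma\sqrt\rho\,\delta}{\log(2N)}.$$

Some instance has at least this error. Taking $\rho=1$ proves the first claim. If $\rho=1/N$ and $T\ge N^2$, then $\sqrt\rho\,\delta=\sqrt{N/T}/(8C_1B)$, which proves the second. $\square$

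### A.4 Two standard inequalities

Both constructions use the following consequences of the variational inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$.

First, suppose that $\mathbb E_Pe^{\langle A,X\rangle}\le e^{\kappa^2\|A\|_F^2/2}$ for all $A$. Optimizing over $A$ gives

$$\|\mathbb E_QX\|_F^2\le2\kappa^2\,\mathrm{KL}(Q\|P).\tag{9}$$

Second, suppose that under $P$ the variable $(y,v)$ consists of independent coordinate pairs. Assume that each pair either has constant $y$, or consists of two uniform signs or two jointly Gaussian standard variables with absolute correlation at most $\frac12$. Two-function hypercontractivity and its tensorization (O'Donnell, 2014, Chapters 9–11) give

$$\mathbb E_P[F_1(y)F_2(v)]\le\|F_1\|_{3/2}\|F_2\|_{3/2}.$$

Take $F_1=(dQ_y/dP_y)^{2/3}$, $F_2=(dQ_v/dP_v)^{2/3}$ and $\Phi=\log(F_1F_2)$. This yields

$$\mathrm{KL}(Q_y\|P_y)+\mathrm{KL}(Q_v\|P_v)\le\tfrac32\mathrm{KL}(Q\|P).\tag{10}$$

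Below, $P$ is a conditional law and $Q$ is obtained by conditioning further on $Z$. Averaging turns these divergences into the mutual informations in (P3).

### A.5 Proof of Lemma 1: entrywise geometry

Let $J=\lceil\log_2(2N)\rceil$. The entries are independent and identically constructed, so we describe one of them.

Let $\Theta$ be uniform on $[-1,1]$. Let $U=2^j$ with probability $2^{-j-1}$ for $0\le j<J$, and $U=0$ otherwise. Draw $\xi=1,-U,2U$ with probabilities $\frac14,\frac12,\frac14$. Set $x=|\xi|$ and $y=\operatorname{sign}\xi$, using a fair sign when $\xi=0$. Draw $v\in\{\pm1\}$ with probability $(1+\delta\Theta yv)/2$, and put

$$g=xv,\qquad\zeta=\frac{1-\Theta^2}{2}\cdot\frac{\delta yv}{1+\delta\Theta yv}.$$

**(P1).** We have $\mathbb E|\Theta|=\frac12$ and $\mathbb E[g\mid\Theta,U]=\delta\Theta\,\mathbb E[\xi\mid U]=\delta\Theta/4$. Moreover,

$$\mathbb E[g^2\mid\Theta,U]^{1/2}=(\tfrac14+\tfrac32U^2)^{1/2}\le\tfrac12+2U,\qquad\mathbb EU=J/2.$$

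Summing over the entries gives (P1).

**(P2).** The score is centered given $(\Theta,y)$, and $|\zeta|\le\delta$. Integration by parts gives $\mathbb E[\Theta\,\phi(\Theta)]=\mathbb E[\frac12(1-\Theta^2)\phi'(\Theta)]$ for smooth $\phi$. Apply this in the variable $\Theta_i$ to $\phi=\mathbb E[F_i\mid\Theta]$, and differentiate the product likelihood of the responses. Summing over $i$ gives the identity.

**(P3).** With $U$ integrated out,

$$\mathbb P(\xi=2^j)=\mathbb P(\xi=-2^j)=2^{-j-2}\qquad(0\le j<J).$$

Thus, given $\mathcal C$, the sign $y$ is uniform unless $x=2^J$, in which case $y=1$. Call the latter entries *exposed*. Their expected number is $d2^{-J-2}\le k$. Each other pair $(y,v)$ consists of uniform signs with correlation $\delta\Theta$, so (10) gives (3).

Given $(\mathcal C,y)$, the entries of $\zeta$ are independent, centered and bounded by $\delta$. Hoeffding's lemma and (9) give (4).

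On unexposed entries, $yv$ has the same law given $(\mathcal C,v)$ as given $(\mathcal C,y)$. The same argument therefore applies to that part of $\zeta$. The exposed part has second moment at most $\delta^2k$, and (5) follows. $\square$

### A.6 Proof of Lemma 1: spectral geometry

Let $r=\lceil k/n\rceil$, so that $1\le r\le n$ and $nr\le2k$. Let $J=\max\{1,\lceil\log_2(n/r)\rceil\}$ and $n_j=2^{J-j}r$. Then $n\le n_0\le2n$.

Let $\Theta$ be Haar distributed on the orthogonal group. Let $U=(U_1,\dots,U_J)$ consist of independent standard Gaussian matrices $U_j\in\mathbb R^{n\times n_j}$.

For each sample, draw a fresh standard Gaussian $U_0\in\mathbb R^{n\times n_0}$ and three fair coins: a parity, a side (left or right), and a sign $s$. An index $j\in\{0,\dots,J\}$ is *active* if it has the chosen parity. Let $U_j'$ be the chosen half of the columns of $U_j$. For active $j<J$, put

$$x_j=\frac{U_j'-sU_{j+1}}{\sqrt2},\qquad y_j=\frac{U_j'+sU_{j+1}}{\sqrt2},\qquad w_j=\frac1{n_{j+1}}.$$

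If $J$ is active, put $x_J=y_J=U_J$ and $w_J=1/(2r)$, and call this block *exposed*. With fresh standard Gaussian matrices $z_j$, define

$$v_j=\Theta^\top\big(\delta y_j+\sqrt{1-\delta^2}\,z_j\big),\qquad g=\sum_{j\text{ active}}w_jx_jv_j^\top.$$

The variable $x$ consists of the coins and the blocks $x_j$. The matrices $y,v,z$ concatenate the active blocks and have at most $2n$ columns.

Different active indices use different matrices $U_j$. Hence, given the coins and with $U$ integrated out, the blocks $x_j,y_j$ for $j<J$ and the exposed block are all independent standard Gaussian matrices.

**(P1).** Clearly $\|\Theta\|_*=n$. Let $P_j=U_jU_j^\top/n_j$. For $j<J$, averaging over the side and the sign turns $w_jx_jy_j^\top$ into $(P_j-P_{j+1})/2$. The exposed block gives $P_J/2$. Each index is active with probability $\frac12$, so the average of the sum telescopes to $P_0/4$. Since $U_0$ is fresh, $\mathbb E[P_0\mid U]$ is the identity, and $\mathbb E[g\mid\Theta,U]=\delta\Theta/4$.

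The law of $g\Theta^\top$ given $(\Theta,U)$ does not depend on $\Theta$, so neither does $\sigma_U$.

The scale $\sigma(G)$ is the nuclear norm of the map $a\mapsto G^\top a$ from $\mathbb R^n$ into $L^2$. It therefore satisfies the triangle inequality. It is also at most $(l\,\mathbb E\|G\|_F^2)^{1/2}$ when the columns of $G$ lie in a fixed subspace of dimension $l$.

Given $U$, the columns of term $j<J$ lie in a fixed subspace of dimension at most $3n_{j+1}$. For $j\ge1$ this is the span of $U_j$ and $U_{j+1}$, and for $j=0$ it is $\mathbb R^n$. With $U$ integrated out, $\mathbb E\|x_jv_j^\top\|_F^2=n^2n_{j+1}$. By Jensen's inequality, this term has expected scale at most $\sqrt3\,n$.

For the exposed term the dimension is $r$, and

$$\mathbb E\|x_Jv_J^\top\|_F^2=\delta^2nr(n+r+1)+(1-\delta^2)n^2r\le3n^2r.$$

Its expected scale is at most $n$. Summing gives $\mathbb E\sigma_U\le2n(J+1)$.

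**(P2).** Put $\tilde v=\Theta v$ and $\kappa_0=\delta/((n-1)\sqrt{1-\delta^2})$, so that $\kappa_0\le3\delta/n$. Define

$$\zeta=\frac{\delta\,(y\tilde v^\top-\tilde vy^\top)\Theta}{(n-1)(1-\delta^2)}=\kappa_0\,(yz^\top-zy^\top)\Theta.\tag{11}$$

This is centered given $(\Theta,y)$, and $\mathbb E\|\zeta\|_F^2\le4\kappa_0^2\cdot2n^3\le72\delta^2n$.

Let $\phi(\Theta)=\mathbb E[F\mid\Theta]$, and let $A$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. Write $\partial_A$ for differentiation along $e^{tA}\Theta$ at $t=0$. Invariance of Haar measure gives

$$0=\mathbb E\,\partial_A\langle A\Theta,\phi\rangle=\mathbb E\langle A^2\Theta,\phi\rangle+\mathbb E\langle A\Theta,\partial_A\phi\rangle.$$

The log-density of one response has derivative $\delta\langle A,y\tilde v^\top\rangle/(1-\delta^2)$. Differentiation under the integral is valid because the density is Gaussian and $F$ has at most linear growth. Now sum over $A$, using

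$$\sum_AA^2=-(n-1)\,\mathrm{Id},\qquad\sum_A\langle A,R\rangle A=R-R^\top.$$

This gives the identity in (P2).

**(P3).** Given $\mathcal C$, the unexposed entries of $(y,\tilde v)$ are independent standard Gaussian pairs with correlation $\delta$. The exposed block of $y$ is constant. Hence (10) gives (3).

Given $(\mathcal C,y)$, formula (11) expresses $\zeta$ as a linear image of $z$ under a map of norm at most $2\kappa_0\|y\|$. On the event $\|y\|\le5\sqrt n$, inequality (9) therefore applies with $\kappa^2=900\delta^2/n$.

A standard Gaussian $n\times l$ matrix has norm above $\sqrt n+\sqrt l+t$ with probability at most $e^{-t^2/2}$. The complementary event thus has probability at most $e^{-3n}$. Since $\mathbb E\|\zeta\|_F^4\le C\delta^4n^4$, it contributes at most $C\delta^2n^2e^{-3n/2}\le C\delta^2/n$ to the left side of (4). This proves (4).

For (5), split $\zeta$ into the contributions of the exposed and unexposed columns. The exposed part has second moment at most $4\kappa_0^2n^2r\le72\delta^2k/n$.

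On the unexposed columns, $y=\delta\tilde v+\sqrt{1-\delta^2}\,z'$, where $z'$ is standard Gaussian and independent of $(\mathcal C,v)$. Their contribution is $\kappa_0(z'\tilde v^\top-\tilde vz'^\top)\Theta$. The proof of (4) applies to it with $(\tilde v,z')$ in place of $(y,z)$. Combining the two parts gives (5). $\square$

## B. ANALYSIS OF SKETCH AND SUBTRACT

We prove Theorem 2. Rescale so that $\sigma=1$, and put $\ell=\log(2nT)$ and $\eta=1/(dT)$.

**Rounding.** Truncate each entry of $G_t$ to $[-T,T]$ and round it toward zero to a multiple of $\eta$. Call the result $\tilde G_t$, and let $X=\frac1T\sum_t\tilde G_t$. Both dual norms are bounded by the sum of absolute entries, and $\mathbb E\|G\|_F^2\le1$. Hence $\mathbb E\|G_t-\tilde G_t\|_*\le d\eta+1/T$. Together with (2), this gives

$$\mathbb E\|X-\mu\|_*\le3/\sqrt T,\qquad\|X\|_F\le nT.\tag{12}$$

**The state.** Let $r=\lfloor S/(C_2p\ell^2)\rfloor\le q$, and first assume $r\ge1$. The seed supplies three independent groups of $K=\lceil C_3pr\ell\rceil$ matrices $\Gamma_j$ with independent fair sign entries. The state holds the integers $\sum_t\langle\Gamma_j,\tilde G_t\rangle/\eta$, each of size at most $d^2T^3$. They fit in $S$ bits when $C_2$ is large compared with $C_3$.

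For fixed matrices $R,E$ with $\|E\|_F=1$, the product $\langle\Gamma_j,R\rangle\langle\Gamma_j,E\rangle$ has subexponential norm at most $C\|R\|_F$. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives, for $0<u\le1$,

$$\mathbb P\Big(\Big|\frac1K\sum_j\langle\Gamma_j,R\rangle\langle\Gamma_j,E\rangle-\langle R,E\rangle\Big|>u\|R\|_F\Big)\le2e^{-cKu^2}.\tag{13}$$

Write $Q_i(R)=\frac1K\sum_j\langle\Gamma_j,R\rangle^2$, with the sum over group $i$. Taking $E=R/\|R\|_F$ and $u=\frac12$ shows that $Q_i(R)$ lies between $\frac12\|R\|_F^2$ and $\frac32\|R\|_F^2$, except with probability $2e^{-cK/4}$.

**Decoding.** Condition on $X$. Let $\tau$ be its Frobenius distance to the matrices of rank at most $r$. Those with Frobenius norm at most $nT$ have an $\eta$-net $\mathcal N$ with $\log|\mathcal N|\le Cpr\ell$. To build it, discretize the nonzero entries or the two low-rank factors. The last step computes the following quantities from the state.

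1. Let $A_1$ minimize $Q_1(X-A_1)$ over $\mathcal N$. Define $\theta>0$ by $r\theta^2=2Q_1(X-A_1)+\eta^2$. A union bound over $\mathcal N$ gives
$$\|X-A_1\|_F\le\theta\sqrt r\le2(\tau+\eta).$$

2. Using group 2, put $\widehat X=A_1+\frac1K\sum_j\langle\Gamma_j,X-A_1\rangle\Gamma_j$. Apply (13) with $u=1/(2\sqrt r)$. In the entrywise case, let $E$ range over the coordinate matrices. In the spectral case, let it range over the at most $9^{2n}$ outer products from a $\frac14$-net of the sphere. Either choice gives
$$\|\widehat X-X\|\le\theta.$$

3. Obtain $A$ by soft-thresholding the entries, or the singular values, of $\widehat X$ at $2\theta$. Put $R=X-A$ and $\kappa=\max\{\theta\sqrt r,\sqrt{2Q_3(R)}\}$. Then
$$\|R\|_F\le\kappa\le\max\{\theta\sqrt r,\,2\|R\|_F\}.$$

For large $C_3$, all three conclusions hold except with probability $(2nT)^{-12}$. The weights hold $X$, so subtracting $A$ and rescaling produces the output $\widehat W=-6\sqrt q\,R/\kappa$. This has the form (1).

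**Accuracy.** Suppose that the three conclusions hold. Soft-thresholding gives $\|\widehat X-A\|\le2\theta$ and $\langle A,\widehat X-A\rangle=2\theta\|A\|_*$. Therefore

$$\|R\|\le3\theta,\qquad\kappa\le6\theta\sqrt q,\qquad\langle X,R\rangle\ge\|R\|_F^2+\theta\|A\|_*.$$

If $\operatorname{rank}A\le r$, then $\tau\le\|R\|_F$. Otherwise, the inequality $\langle\operatorname{sgn}A,R\rangle\ge\theta\operatorname{rank}A$ gives $\|R\|_F\ge\theta\sqrt r$. In both cases $\kappa\le2(\|R\|_F+\eta)$. Using the two upper bounds on $\kappa$,

$$-\langle X,\widehat W\rangle\ge3\sqrt q\,(\|R\|_F-\eta)+\|A\|_*\ge\|X\|_*-3\eta\sqrt q.$$

Also $\|\widehat W\|_F\le6\sqrt q$ and $\|\widehat W\|\le18\sqrt{q/r}$. It follows that

$$\langle\mu,\widehat W\rangle+\|\mu\|_*\le\big(1+18\sqrt{q/r}\big)\|X-\mu\|_*+3\eta\sqrt q.$$

Since $q/r\le C\ell^2N$, inequality (12) gives the claimed error on this event.

On the failure event, we still have $\kappa\ge\eta$ and $\|R\|_F\le4n^3T$. Thus $\|\widehat W\|_F\le24n^6T^2$. This event adds at most $1$ to the second moment and at most $1/T$ to the error. In particular, the optimizer is $7$-bounded.

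**The case $r=0$.** When $S\ge C_2\ell^2$, this occurs only in the spectral geometry, and then $q\le C\ell^2N$. Keep only group 3, with $K=\lceil C_3\ell\rceil$. Take $A=0$ and $\kappa=\max\{\eta,\sqrt{2Q_3(X)}\}$. Outside the failure event, $\|X\|_F\le\kappa\le2(\|X\|_F+\eta)$. The preceding argument then applies with $\|\widehat W\|\le6\sqrt q$. $\square$

## C. ANALYSIS OF GRID-CLIPPED SGD

### C.1 One coordinate

Fix $0<a_0\le\Lambda$ and $m\ge2$, and use the schedule

$$\ell=1+\lceil\log(\Lambda/a_0)\rceil,\qquad\eta_t=\frac{2h}{ma_0}\Big(1-\frac1m\Big)^{t-1}.\tag{14}$$

**Lemma 3.** *Let $a\in[0,\Lambda]$. Suppose that $z_t\in[0,h]$ and $z_t\le[z_{t-1}-\eta_t(a+e_t+\xi_t)]_+$, where the $\xi_t$ are martingale differences with conditional variance at most $\sigma_i^2$. Then*

$$a\,\mathbb Ez_{m\ell}\le ha_0+\frac{16h\sigma_i}{\sqrt m}+\frac{4h}m\sum_{t=1}^{m\ell}\mathbb E|e_t|.$$

*Proof.* The claim is immediate if $a<a_0$. Otherwise, let $t_0$ be the last index with $\eta_{t_0}\ge2h/(ma)$. Then $\eta_{t_0}\le4h/(ma)$ and $t_0-1\le m\log(\Lambda/a_0)$. At least $m$ steps remain from $t_0$ on, so

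$$\sum_{t=t_0}^{m\ell}\eta_t\ge\frac{m\eta_{t_0}}2\ge\frac ha,\qquad\sum_{t=t_0}^{m\ell}\eta_t^2\le m\eta_{t_0}^2.$$

Put $Y_s=-\sum_{t=s}^{m\ell}\eta_t(a+e_t+\xi_t)$. Unrolling the recursion from $z_{t_0-1}\le h$ gives

$$z_{m\ell}\le\max\Big\{0,\ h+Y_{t_0},\ \max_{s>t_0}Y_s\Big\}\le\sum_{t=t_0}^{m\ell}\eta_t|e_t|+\max_{s\ge t_0}\Big|\sum_{t=s}^{m\ell}\eta_t\xi_t\Big|.$$

The last maximum is at most twice the largest absolute partial sum starting from $t_0$. By Doob's $L^2$ inequality, its expectation is at most $4\sigma_i\eta_{t_0}\sqrt m$. Multiply by $a$, and use $a\eta_t\le4h/m$ for $t\ge t_0$. $\square$

### C.2 Proof of Theorem 3

**Part (a).** Take $h=2$, $\Lambda=\sigma$ and $a_0=\sigma/(d\sqrt T)$. If $T<2\ell$, the bound follows from $\mathrm{err}\le2\sigma$. Otherwise set $m=\lfloor T/\ell\rfloor$ and run (14) for $m\ell$ steps.

For each entry with $\mu_i\ne0$, let $z_t$ be its distance from the optimal endpoint $-\operatorname{sign}\mu_i$. Lemma 3 applies with $a=|\mu_i|$, $e_t=0$ and $\sigma_i^2=\mathbb EG_i^2$. Summing over the entries gives

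$$\mathrm{err}\le\frac{2\sigma}{\sqrt T}+\frac{32\sigma}{\sqrt m}\le C\sigma\sqrt{\frac{\log(dT)}T}.$$

**Part (b).** Use (14) for $K$ epochs, with

$$a_0=\frac{\varepsilon}{32d},\qquad m=\max\Big\{2,\Big\lceil\Big(\frac{512\sigma}{\varepsilon}\Big)^2\Big\rceil\Big\},\qquad h=\frac{\varepsilon}{160\,\ell L},\qquad K=\Big\lceil\frac{32\Delta}{h\varepsilon}\Big\rceil.$$

Consider an epoch from $W$ to $W^+$. Condition on its past, and put $\mu=\nabla f(W)$. For each entry that lies in a cell and has $\mu_i\ne0$, let $z_{t,i}$ be its distance from the downhill endpoint of its allowed interval. Set $z_{t,i}=0$ for the other entries. Then

$$\langle\mu,W^+-W\rangle=\sum_i|\mu_i|\,(z_{m\ell,i}-z_{0,i}).$$

We first bound the initial distances. Each entry lies in a cell with probability $\frac12$, and its position within that cell is then uniform. On $\mathbb R^{n\times n}$, this gives $\mathbb Ez_{0,i}=h/4$.

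On the ball, the distance to the downhill face is $D_i=1+\operatorname{sign}(\mu_i)W_i$. We have $h\le2$, and $\min\{s,t\}\ge st/2$ for $s,t\in[0,2]$. Hence $\mathbb Ez_{0,i}\ge hD_i/8$. In both cases,

$$\sum_i|\mu_i|\,\mathbb Ez_{0,i}\ge\frac h8\,\mathcal G(W).$$

For the final distances, condition also on the shift $u$, and apply Lemma 3 with $a=|\mu_i|$. Up to a sign, $e_{t,i}$ is the change in $\partial_if$ since the start of the epoch. Every iterate of the epoch is within $h$ of $W$ in the max norm, so $\sum_i|e_{t,i}|\le Lh$. Therefore

$$\sum_i|\mu_i|\,\mathbb Ez_{m\ell,i}\le hda_0+\frac{16h\sigma}{\sqrt m}+4\ell Lh^2.$$

Smoothness gives $f(W^+)\le f(W)+\langle\mu,W^+-W\rangle+Lh^2/2$. Combining these bounds,

$$\mathbb Ef(W^+)\le f(W)-\frac h8\,\mathcal G(W)+hda_0+\frac{16h\sigma}{\sqrt m}+5\ell Lh^2.$$

Sum over the epochs. If the run stops at the start of a uniformly chosen epoch, then

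$$\mathbb E\,\mathcal G(W)\le\frac{8\Delta}{hK}+8da_0+\frac{128\sigma}{\sqrt m}+40\ell Lh\le\varepsilon,$$

because each of the four terms is at most $\varepsilon/4$. The run uses at most $Km\ell$ gradients. Since $K\le C\ell L\Delta/\varepsilon^2$ and $\ell\le C\log(d\Lambda/\varepsilon)$, this is the stated bound. $\square$
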